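# SHARP RATES FOR THE DUALITY-MAP ITERATION WITH AFFINE GENERALIZED Φ-STRONGLY MONOTONE MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a smooth and strictly convex real Banach space, and let $A:E\to E^*$ be an affine, bounded, generalized Φ-strongly monotone map (so that $E$ is isomorphic to a Hilbert space). Suppose that the linear part of $A$ has angle at most $\theta\in(0,\pi/2)$ and that its quadratic form has condition number at most $\kappa$. With suitable steps, the iteration $u_{n+1}=J^{-1}(Ju_n-\lambda_nAu_n)$ is shown to have Bregman error $O(n^{-(1/2-\theta/\pi)})$, whatever the modulus of convexity of $E$. Uniformly convex and uniformly smooth spaces are constructed in which no choice of steps gives a larger exponent. For large $\kappa$ and small $\varepsilon$, schemes built from $J$, $J^{-1}$, $A$ and linear combinations need, in the worst case, on the order of $\kappa^{\pi/(\pi-2\theta)}\log(1/\varepsilon)$ evaluations of $A$ to reach relative error $\varepsilon$. The iteration, averaged and restarted, attains this bound. An example from convex minimization shows that for nonlinear maps, even Lipschitz ones, local uniform convexity does not suffice for convergence.

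*Key words and phrases.* Duality map, angle-bounded operator, mirror descent, lower bound, conditional basis.

## 1. INTRODUCTION

Let $E$ be a real Banach space with dual $E^*$. A map $A:E\to E^*$ is *generalized Φ-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\Phi(\|x-y\|)\qquad(x,y\in E)$$
for some strictly increasing $\Phi$ with $\Phi(0)=0$. It is *bounded* if it maps bounded sets to bounded sets. The standard example is the gradient of a uniformly convex function, whose zero is the minimizer.

When $E$ is reflexive, smooth and strictly convex, the normalized duality map $J:E\to E^*$ is a bijection. One can then seek the zero $u^*$ of $A$ by the iteration
$$u_{n+1}=J^{-1}(Ju_n-\lambda_nAu_n),\qquad n\ge1.\tag{1.1}$$
Its natural measure of error is Alber's functional [1], the Bregman distance
$$\phi(u^*,u)=\|u^*\|^2-2\langle Ju,u^*\rangle+\|u\|^2 .$$
Chidume, Romanus and Nnyaba obtained the following result.

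**Theorem 1.1** ([6, Theorem 3.1]). *Let $E$ be uniformly convex and uniformly smooth, and let $\omega$ be a modulus of continuity of $J^{-1}$ on bounded sets. Let $A$ be bounded and generalized Φ-strongly monotone, with a zero $u^*$. Suppose that $\lambda_n\in(0,1)$, $\sum\lambda_n=\infty$, $\sum\lambda_n\omega(\lambda_nM)<\infty$ and $\omega(\lambda_nM)\le\gamma_0$, for suitable constants $M,\gamma_0$. Then (1.1) converges strongly to $u^*$.*

In [6, Remark 5] this is compared with a theorem on accretive maps which holds in every normed space but requires $A$ to be uniformly continuous. The comparison suggests two questions.

- Can regularity of $A$ take the place of the modulus $\omega$?
- If so, how fast a convergence can be guaranteed throughout the class of spaces in Theorem 1.1?

We answer both for affine maps, and we show that the first answer is negative for Lipschitz maps.

Let $Au=Tu-b$ with $T$ bounded and linear. Generalized Φ-strong monotonicity then amounts to $\langle Tx,x\rangle\ge k\|x\|^2$ for some $k>0$. Thus $|x|=\langle Tx,x\rangle^{1/2}$ is an equivalent Hilbert norm, and $A$ has a unique zero by the Lax–Milgram theorem. After multiplying $A$ by a positive constant, we have
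$$\kappa^{-1}\|x\|^2\le |x|^2\le\|x\|^2,\tag{1.2}$$
$$|\langle Tx,y\rangle-\langle Ty,x\rangle|\le2\tan\theta\,|x|\,|y|\tag{1.3}$$
for some $\kappa\ge1$ and $0<\theta<\pi/2$. Condition (1.3) is the angle-boundedness of Amann [2]. We write $\mathcal A(\theta,\kappa)$ for the class of affine maps satisfying (1.2) and (1.3), and we put
$$\beta=1-\frac{2\theta}{\pi}.$$

In this paper we prove the following.

1. For $A\in\mathcal A(\theta,\kappa)$ on any smooth and strictly convex space, $\phi(u^*,u_n)\to0$ whenever the steps are positive, tend to zero and have infinite sum. Suitable steps give $\phi(u^*,u_n)=O(n^{-\beta/2})$ (Theorem 3.1).
2. The exponent $\beta/2=\frac12-\frac\theta\pi$ cannot be increased by any choice of steps, even in one fixed uniformly convex and uniformly smooth space (Theorem 3.2).
3. For $\kappa$ large and $\varepsilon$ small in terms of $\theta$, the optimal worst-case cost of relative error $\varepsilon$ in norm, among schemes built from $J$, $J^{-1}$, $A$ and linear combinations, is of order $\kappa^{1/\beta}\log(1/\varepsilon)$ (Theorem 3.3 and Corollary 3.4).
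4. There is a Lipschitz, strongly monotone gradient on a uniformly smooth and locally uniformly convex space for which (1.1) is unbounded from a generic starting point, for each positive step sequence with infinite sum (Theorem 4.1).

The closest earlier results concern a symmetric operator or a Hilbert norm. If $T$ is symmetric, (1.1) is a subgradient method for a dual problem; see Bach [4] for dualities of this kind. The exponent $1/2$ is then classical (Nemirovski and Yudin [13]; for the last iterate, up to a logarithm, Shamir and Zhang [14]). That analysis uses the Hilbert distance to the minimizer as a Lyapunov function, which is no longer possible when $T$ has a skew part.

If $E$ is a Hilbert space, (1.1) with $\lambda_n=\cos^2\theta$ multiplies the squared error by at most $1-\kappa^{-1}\cos^2\theta$ at each step. The cost is therefore at most linear in $\kappa$ for every fixed angle. See [5] for Krylov methods and [8] for recent Euclidean lower bounds. For other geometries, the usual estimates assume uniform convexity, as in Theorem 1.1, or a relative smoothness condition, as in [12]. To our knowledge, the exponents $\frac12-\frac\theta\pi$ and $\frac{\pi}{\pi-2\theta}$ are new for this problem. The second exceeds $1$ and is unbounded as $\theta\to\pi/2$.

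Our upper bounds use a convolution inequality of the type introduced by Zames and Falb [15], with a fractional kernel matched to $\theta$. The passage to the last iterate is in the spirit of [14]. The lower bounds combine the chain construction of [13] with a conditional basis of Babenko's type [3].

## 2. PRELIMINARIES

Throughout, $0<\theta<\pi/2$. The letters $c,C$ denote positive constants which depend only on $\theta$ and may change from line to line. A Schauder basis is *monotone* if its partial sum projections have norm one.

**Lemma 2.1.** *Let $E$ be reflexive, smooth and strictly convex, and let $P$ be a projection of norm one on $E$. Then $J(PE)=P^*E^*$.*

*Proof.* If $Px=x$, then $\langle P^*Jx,x\rangle=\|x\|^2$ and $\|P^*Jx\|\le\|x\|$. Hence $P^*Jx=Jx$ by smoothness. The same argument applies to $J^{-1}$ and $P^*$. □

**Lemma 2.2** (Day [7], Lovaglia [11]). *An $\ell_2$-sum of spaces with a common positive modulus of convexity is uniformly convex. An $\ell_2$-sum of locally uniformly convex spaces is locally uniformly convex.*

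Guirao and Hájek [10] proved that a superreflexive space with a Schauder basis has an equivalent uniformly convex norm, and an equivalent uniformly smooth norm, for each of which the basis is monotone. The category argument of [9] yields the form that we need.

**Lemma 2.3.** *Let $(X,\|\cdot\|_0)$ be isomorphic to a Hilbert space and have a monotone basis. Then there is a uniformly convex and uniformly smooth norm with $\|\cdot\|_0\le\|\cdot\|\le2\|\cdot\|_0$ for which the basis is monotone.*

*Proof.* The equivalent norms for which the basis is monotone form a complete metric space under the distance $\sup_{x\ne0}|\log(N(x)/N'(x))|$. Let $p$ be a uniformly convex member. Since $(N^2+\varepsilon p^2)^{1/2}$ is uniformly convex for every member $N$, the uniformly convex members are dense. They form a $G_\delta$ set, because for each $m$ the condition that the modulus of convexity be positive somewhere in $(0,1/m)$ is open.

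Passing to dual norms preserves distances, so the uniformly smooth members also form a dense $G_\delta$ set. Choose a member of both sets close to $\sqrt2\,\|\cdot\|_0$. □

In the next two lemmas, $H$ is a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and $T=I+S$ with $S^*=-S$ and $\|S\|\le\tan\theta$. In particular, $\|T\|\le\sec\theta$. We put
$$h(t)=t^{\beta-1}e^{-t},\qquad t>0.$$

**Lemma 2.4.** *For $v\in L_2([0,1];H)$,*
$$\int_0^1\!\!\int_0^t h(t-s)\,(v(t),Tv(s))\,ds\,dt\ \ge\ c\,\Big|\int_0^1v(t)\,dt\Big|^2 .$$

*Proof.* Extend $h$ and $v$ by zero and complexify $H$. By Plancherel's theorem, the left side equals
$$\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\big[\hat h(y)\,(T\hat v(y),\hat v(y))\big]\,dy,\qquad \hat h(y)=\Gamma(\beta)(1+iy)^{-\beta}.$$
The number $(Tz,z)$ has modulus at least $|z|^2$ and argument in $[-\theta,\theta]$. Put $\chi=\frac\pi2-\arctan|y|$. Since $\theta=(1-\beta)\pi/2$,
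$$\cos(\theta+\beta\arctan|y|)=\sin(\beta\chi)\ge\beta\sin\chi=\beta(1+y^2)^{-1/2}.$$
Hence the left side is at least $c\int(1+y^2)^{-1}|\hat v(y)|^2dy$.

Fix a smooth, compactly supported function $\psi$ equal to $1$ on $[0,1]$. By Plancherel's theorem and the Cauchy–Schwarz inequality,
$$\Big|\int_0^1 v\Big|^2=\Big|\int\psi v\Big|^2\le C\int(1+y^2)^{-1}|\hat v(y)|^2dy.\qquad\square$$

The next lemma replaces the one-step estimate involving $\omega$ in [6] by an estimate over a block of steps.

**Lemma 2.5.** *Let $g:H\to[0,\infty)$ be convex and continuous, with $g(\xi^*)=0$. For $m\le j<n$ let*
$$\xi_{j+1}=\xi_j-\lambda_jTv_j,\qquad v_j\in\partial g(\xi_j),\quad |v_j|\le M,\quad 0<\lambda_j\le\lambda .$$
*Suppose that $g$ is $M$-Lipschitz on the convex hull of $\xi_m,\dots,\xi_n$ and that $|\xi_m-\xi^*|\le R$, where $R>0$. Put $\tau=\sum_{j=m}^{n-1}\lambda_j$. Then*
$$g(\xi_n)\le g(\xi_m)-c_1\min\Big\{g(\xi_m),\frac{\tau g(\xi_m)^2}{R^2}\Big\}+C_1M^2\lambda^\beta\tau^{1-\beta},\tag{2.1}$$
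*where $c_1\in(0,1)$ and $C_1$ depend only on $\theta$.*

*Proof.* We may take $\lambda=\max\lambda_j$, so that $\lambda\le\tau$. Divide $[0,\tau]$ into consecutive intervals of lengths $\lambda_j$, and let $v(t)=v_j$ on the interval with index $j$. Put
$$\xi(t)=\xi_m-\int_0^tTv(s)\,ds,\qquad G(t)=g(\xi(t)),\qquad\sigma=2M^2\lambda\sec\theta .$$
The function $G$ is $M^2\sec\theta$-Lipschitz. On the interval with index $j$ we have $|\xi(t)-\xi_j|\le M\lambda\sec\theta$. Therefore
$$g(\zeta)\ge G(t)+(v(t),\zeta-\xi(t))-\sigma\qquad(\zeta\in H).\tag{2.2}$$
In particular,
$$D(t,s):=G(s)-G(t)-(v(t),\xi(s)-\xi(t))+\sigma\ge0 .$$

**Step 1: An inequality on subintervals.** Let $[a,a+\ell]\subset[0,\tau]$ with $\ell\ge\lambda$, and let $\bar v$ be the mean of $v$ on this interval. Put $K(t)=h((t+\lambda)/\ell)$. Then $K$ is decreasing, $K\ge h(2)$ on $[0,\ell]$, and $\int_0^\ell K\le\Gamma(\beta)\ell$. We claim that
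$$\frac1\ell\int_0^\ell K(\ell-t)\big(G(a+t)-G(a)\big)dt+\frac{h(2)}\ell\int_0^\ell D(a+t,a)\,dt+c\ell|\bar v|^2\le CM^2\lambda^\beta\ell^{1-\beta}.\tag{2.3}$$

Translate time so that $a=0$. We have $D(t,t)=\sigma$ and $\partial_sD(t,s)=G'(s)+(v(t),Tv(s))$ for almost every $s$. Since $K'\le0$ and $D\ge0$, integration by parts gives
$$\int_0^tK(t-s)\big[G'(s)+(v(t),Tv(s))\big]ds+K(t)D(t,0)\le K(0)\sigma\le CM^2\lambda^\beta\ell^{1-\beta}.$$
Average this over $t\in[0,\ell]$. The term containing $G'$ becomes the first term of (2.3), and the term containing $D$ is at least the second.

In the remaining term, replace $K$ by $h(\cdot/\ell)$. The error is at most
$$M^2\sec\theta\int_0^\infty\big(h(t/\ell)-K(t)\big)dt=M^2\ell\sec\theta\int_0^{\lambda/\ell}h\le CM^2\lambda^\beta\ell^{1-\beta}.$$
After the replacement, that term is at least $c\ell|\bar v|^2$ by Lemma 2.4 and scaling. This proves (2.3).

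**Step 2: The last value is nearly the smallest.** Let $\mu_i$ be the minimum of $G$ on $[\tau-2^{-i}\tau,\tau]$. Suppose that $2^{-i}\tau\ge2\lambda$ and $\mu_{i+1}>\mu_i$. Then $\mu_i$ is attained at a point $a$ with $2^{-i-1}\tau<\tau-a\le2^{-i}\tau$. The function $G-G(a)$ is nonnegative on $[a,\tau]$, and it is at least $\mu_{i+1}-\mu_i$ on at least half of this interval. By (2.3),
$$\mu_{i+1}-\mu_i\le CM^2\lambda^\beta(2^{-i}\tau)^{1-\beta}.$$
For the first $i$ with $2^{-i}\tau<2\lambda$, the Lipschitz bound gives $G(\tau)-\mu_i\le\sigma$. Since $\beta<1$ and $\lambda\le\tau$, summation yields
$$G(\tau)\le\mu_0+CM^2\lambda^\beta\tau^{1-\beta}.\tag{2.4}$$

**Step 3: Descent.** Put $\Delta=G(0)-\mu_0+M^2\lambda^\beta\tau^{1-\beta}$. Inequality (2.3) on $[0,\tau]$ gives
$$\frac1\tau\int_0^\tau D(t,0)\,dt+\tau|\bar v|^2\le C\Delta .$$
Taking $\zeta=\xi^*$ in (2.2), we get $G(0)\le D(t,0)+(v(t),\xi_m-\xi^*)$. Averaging over $t$ gives
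$$G(0)\le C\Delta+R\sqrt{C\Delta/\tau}.$$
Thus $\Delta\ge c\min\{G(0),\tau G(0)^2/R^2\}$. Together with (2.4), this proves (2.1). □

Both lower bounds will use the same triangular operator. Let $\alpha=1-\beta=2\theta/\pi$ and $(1-z)^{-\alpha}=\sum_{i\ge0}a_iz^i$. For finitely supported real sequences $x=\sum_{j\ge1}x_je_j$ and $y$, define
$$\langle Bx,y\rangle=\sum_{j\ge k}a_{j-k}x_jy_k,\qquad |x|^2=\langle Bx,x\rangle .$$
Let $e_j^*$ be the coordinate functionals. Put $X_n=\operatorname{span}\{e_1,\dots,e_n\}$ and $Y_n=\operatorname{span}\{e_1^*,\dots,e_n^*\}$, with $X_0=\{0\}$ and $Y_0=\{0\}$. Let $Q_n$ be the coordinate projection onto $X_n$. Note that $BX_n\subset Y_n$.

**Lemma 2.6.**

*(i) $|\cdot|$ is an inner product norm, and $B$ satisfies (1.3). Hence $B$ extends to the completion $W$, with $|\langle Bx,y\rangle|\le\sec\theta\,|x||y|$.*

*(ii) $(e_j)$ is a normalized Schauder basis of $W$, and $Q_n$ and $I-Q_n$ have norm at most $\sec\theta$.*

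*(iii) The functional $\mathbf 1_N=e_1^*+\dots+e_N^*$ has norm at most $CN^{\beta/2}$.*

*Proof.* (i) For a finitely supported complex sequence $w\neq0$,
$$\sum_{j\ge k}a_{j-k}w_j\overline{w_k}=\frac1{2\pi}\int_0^{2\pi}(1-e^{it})^{-\alpha}\Big|\sum_jw_je^{-ijt}\Big|^2dt .$$
Since $|\arg(1-e^{it})^{-\alpha}|\le\theta$, this number is nonzero and has argument in $[-\theta,\theta]$. Taking $w=x+iy$ gives positive definiteness and
$$|\langle Bx,y\rangle-\langle By,x\rangle|\le\tan\theta\,(|x|^2+|y|^2).$$
Rescaling $x$ and $y$ gives (1.3).

(ii) We have $|e_j|^2=a_0=1$. Put $x'=Q_nx$ and $x''=x-x'$. Then $\langle Bx',x''\rangle=0$, so $|x'|^2=\langle Bx',x\rangle$ and $|x''|^2=\langle Bx,x''\rangle$. Now apply (i).

(iii) Write $(1-z)^{-\beta}=\sum d_iz^i$. Then $0<d_i=\prod_{l=1}^i(1-\alpha/l)\le(i+1)^{-\alpha}$. Since $\alpha+\beta=1$, the vector $x=\sum_{j=1}^Nd_{N-j}e_j$ satisfies $Bx=\mathbf 1_N$. Moreover, $|x|^2=\sum_{i<N}d_i\le N^\beta/\beta$. Apply (i) again. □

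## 3. MAIN RESULTS

In Theorem 3.1 we use the step size
$$\lambda_*=c_0\,\kappa^{1-1/\beta},$$
where $c_0\in(0,\cos\theta]$ is fixed so that $200\,C_1c_0^\beta\le c_1/100$. It depends only on $\theta$ and $\kappa$.

**Theorem 3.1.** *Let $E$ be smooth and strictly convex, let $A\in\mathcal A(\theta,\kappa)$ have zero $u^*$, and let $(u_n)$ be given by (1.1).*

*(a) If $\lambda_n>0$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$, then $\phi(u^*,u_n)\to0$. If $E$ is also locally uniformly convex, then $u_n\to u^*$ strongly.*

*(b) If $\lambda_n=\lambda_*n^{\beta/2-1}$, then*
$$\phi(u^*,u_n)\le C\kappa^{1/\beta}\max\{\|u_1\|,\|u^*\|\}^2\,n^{-\beta/2}\qquad(n\ge1).$$

*(c) If $u_1=0$ and $\lambda_n=\lambda_*$, then $\bar u_n=(u_1+\dots+u_n)/n$ satisfies*
$$\|\bar u_n-u^*\|\le C\kappa^{1/\beta}\|u^*\|/n .$$

*Proof.* Let $H=(E,|\cdot|)$, and identify $E^*$ with $H$ so that the pairing is the inner product. By (1.3), $T=I+S$ as in Section 2. By (1.2), the norm $\|\cdot\|_*$ of $E^*$ satisfies $\|\xi\|_*\le|\xi|\le\sqrt\kappa\,\|\xi\|_*$. Put
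$$\xi_n=Ju_n,\qquad\xi^*=Ju^*,\qquad g(\xi)=\tfrac12\|\xi\|_*^2-\langle\xi,u^*\rangle+\tfrac12\|u^*\|^2 .$$
Then $g$ is convex, $g(\xi^*)=0$, $g(\xi_n)=\frac12\phi(u^*,u_n)$ and $\nabla g(\xi)=J^{-1}\xi-u^*$. The iteration becomes
$$\xi_{n+1}=\xi_n-\lambda_nT\nabla g(\xi_n).$$
We also have
$$g(\xi)\ge\tfrac12(\|\xi\|_*-\|u^*\|)^2,\qquad|\nabla g(\xi)|\le\|\xi\|_*+\|u^*\|.\tag{3.1}$$

**Step 1: Boundedness.** Suppose that $\lambda_j\le\lambda_*$ for $j\ge m$, and put $r=\max\{\|u_m\|,\|u^*\|\}$. The case $r=0$ is trivial. We claim that
$$g(\xi_n)\le4r^2\quad\text{and hence}\quad\|\xi_n\|_*\le4r\qquad(n\ge m).\tag{3.2}$$

We have $g(\xi_m)\le2r^2$. Suppose that $n$ is the first index with $g(\xi_n)>4r^2$. By (3.1) and $\lambda_*\le\cos\theta$, all of $\xi_m,\dots,\xi_n$ have norm at most $9r$. So Lemma 2.5 applies between any two of these indices, with
$$M=10r,\qquad R=10r\sqrt\kappa .\tag{3.3}$$

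Split the steps from $m$ to $n$ into consecutive full blocks with $\kappa\le\tau\le2\kappa$, followed by at most one shorter block. On each block, the last term of (2.1) is at most $200\,C_1c_0^\beta r^2\le c_1r^2/100$.

If a full block starts with $r^2\le g\le2r^2$, the minimum in (2.1) is at least $r^2/100$, so its final value is at most its initial value. If it starts with $g<r^2$, it ends with $g\le2r^2$. Thus every full block ends with $g\le2r^2$, and $g(\xi_n)\le3r^2$. This contradiction proves (3.2). From now on we use Lemma 2.5 with the constants (3.3).

**Step 2: Proof of (a).** Step 1 applies from some index onwards. Split the subsequent steps into blocks with $1\le\tau\le2$. The values $G_i$ of $g$ at the ends of the blocks satisfy
$$G_{i+1}\le G_i-c_1\min\{G_i,G_i^2/R^2\}+o(1).$$
Fix $\varepsilon>0$. For large $i$, the sequence drops by a fixed amount whenever $G_i\ge\varepsilon$, and it never rises by more than $\varepsilon$. Hence $\limsup G_i\le2\varepsilon$, and so $G_i\to0$. Applying (2.1) to initial parts of blocks gives $g(\xi_n)\to0$.

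It follows that $\|u_n\|\to\|u^*\|$ and $\langle Ju_n,u^*\rangle\to\|u^*\|^2$. Therefore $\|u_n+u^*\|\to2\|u^*\|$, and local uniform convexity gives $u_n\to u^*$.

**Step 3: Proof of (b).** Apply Step 1 with $m=1$. Put $y_j=j^{\beta/2}g(\xi_j)$ and $\eta=c_1/4$. For any $m<n\le2m$, the last term of (2.1) is at most
$$C_1M^2\lambda_mm^{1-\beta}\le Cr^2m^{-\beta/2}.$$
Consequently,
$$y_n\le2y_m+Cr^2\qquad(m\le n\le2m).\tag{3.4}$$

Let $m\ge1/\eta$ and $n=\lceil(1+\eta)m\rceil$. Then $n\le(1+2\eta)m$ and $\tau\ge\frac12\eta\lambda_*m^{\beta/2}$. If
$$y_m\ge L:=\frac{2R^2}{\eta\lambda_*}=C\kappa^{1/\beta}r^2,$$
then the minimum in (2.1) equals $g(\xi_m)$, and so
$$y_n\le(1+2\eta)(1-c_1)y_m+Cr^2\le(1-c_1/2)y_m+Cr^2 .$$
If $y_m<L$, then (3.4) gives $y_n\le CL$.

By (3.2), $y_j\le Cr^2$ for $j\le m_0:=\lceil1/\eta\rceil$. Induction now gives $y_{m_i}\le CL$ along the sequence $m_{i+1}=\lceil(1+\eta)m_i\rceil$, and (3.4) covers the remaining indices.

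**Step 4: Proof of (c).** Summing (1.1) gives $n\lambda_*T(\bar u_n-u^*)=-\xi_{n+1}$. By (1.2), $\|x\|\le\kappa\|Tx\|_*$. Hence (3.2) yields $\|\bar u_n-u^*\|\le4\kappa\|u^*\|/(n\lambda_*)$. □

We now show that the rate in (b) is the best possible, already among the spaces of Theorem 1.1. The steps may be arbitrary real numbers, chosen with full knowledge of $E$ and $A$.

**Theorem 3.2.** *There is $\kappa_1=\kappa_1(\theta)$ for which the following statements hold for (1.1) with $u_1=0$.*

*(a) For each $N\ge1$ there are a finite-dimensional uniformly convex and uniformly smooth space and a map $A\in\mathcal A(\theta,\kappa_1)$, with zero $u^*\ne0$, such that for all steps*
$$\phi(u^*,u_N)\ge c\,\|u^*\|^2N^{-\beta/2}.$$

*(b) For each positive sequence $\varepsilon_n\to0$ there are a uniformly convex and uniformly smooth space, a map $A\in\mathcal A(\theta,\kappa_1)$ and an infinite set $\mathcal N\subset\mathbb N$ such that for all steps*
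$$\phi(u^*,u_n)\ge\varepsilon_n\,n^{-\beta/2}\qquad(n\in\mathcal N).$$

*Proof.* **Step 1: The norm.** Apply Lemma 2.3 to the norm $\sup_n|Q_nx|$ on $W$, and rescale. We obtain a uniformly convex and uniformly smooth norm with $c|x|\le\|x\|_1\le|x|$ for which $(e_j)$ is monotone. Let $q_1$ be its dual norm. Then $(Y_N,q_1)$ is the dual of $(X_N,\|\cdot\|_1)$. Writing $\eta_j=\langle\eta,e_j\rangle$, we have
$$|\eta_j|\le q_1(\eta),\qquad1\le q_1(\mathbf 1_N)\le CN^{\beta/2}.$$

Fix $0<\rho\le1/4$, and put $\delta=\rho^2/q_1(\mathbf 1_N)\le\rho^2$. Take independent random variables $t_0,\dots,t_N$, where $t_0$ is uniform on $[1-2\rho^2,1-\rho^2]$ and $t_1>\dots>t_N$ are uniform on disjoint subintervals of $[1,1+\delta/4]$. On $\mathbb R\times Y_N$ define
$$q(s,\eta)=\big(s^2+q_1(\eta)^2\big)^{1/2},$$
$$p(s,\eta)=\mathbb E\max\Big\{t_0\,q(s,\eta),\ |t_1s+\rho\eta_1|,\dots,|t_Ns+\rho\eta_N|\Big\}+\frac\delta8\,q(s,\eta).$$
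Then $p$ is a strictly convex norm. Since $|t_js+\rho\eta_j|\le(t_j^2+\rho^2)^{1/2}q(s,\eta)$,
$$(1-2\rho^2)\,q\le p\le(1+\rho^2)\,q.\tag{3.5}$$

At each fixed point $(s,\eta)\ne0$, the maximum is positive and is almost surely attained by exactly one term. Indeed, for $s\ne0$ the terms are independent and have continuous distributions, while for $s=0$ the first term is strictly the largest. By dominated convergence, $p$ is differentiable at $(s,\eta)$ and may be differentiated under the expectation.

Let $E_{N,\rho}=\mathbb R\times X_N$ carry the norm whose dual is $p$. This space is finite-dimensional, smooth and strictly convex, hence uniformly convex and uniformly smooth. Define
$$T(t,x)=(t,Bx),\qquad u^*=(1,0),\qquad Au=T(u-u^*).$$
By (3.5) and Lemma 2.6, a positive multiple of $A$ belongs to $\mathcal A(\theta,\kappa_1)$, where the multiple and $\kappa_1$ depend only on $\theta$. Since the steps are arbitrary, we may ignore this multiple.

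**Step 2: Each step reaches at most one new coordinate.** Let $(s,\eta)\ne0$ with $\eta\in Y_i$ and $i<N$. By Lemma 2.1, $\nabla q(s,\eta)\in\mathbb R\times X_i$. For $j>i+1$, the term with index $j$ equals $t_j|s|\le t_{i+1}|s|$, so it is never the unique maximum. Since $J^{-1}=p\nabla p$, it follows that
$$J^{-1}(\mathbb R\times Y_i)\subset\mathbb R\times X_{i+1}.$$
Also, $A(\mathbb R\times X_i)\subset\mathbb R\times Y_i$. By induction, $Ju_n\in\mathbb R\times Y_{n-1}$ for $n\le N$.

Thus $Ju_N=(s,\eta)$ has $\eta_N=0$, and so $p(s,\eta)\ge|s|$. Therefore
$$\phi(u^*,u_N)\ge\|u^*\|^2-2s+s^2\ge\|u^*\|^2-1 .$$

To estimate $\|u^*\|$, use the functional $\zeta=(1,-\rho\mathbf 1_N/q_1(\mathbf 1_N))$. At $\zeta$, the first term in the maximum is at most $(1-\rho^2)(1+\rho^2/2)\le1-\delta/2$. The other terms equal $t_j-\delta\le1-3\delta/4$. Hence $p(\zeta)\le1-\delta/4$. As $\langle\zeta,u^*\rangle=1$, we get $\|u^*\|^2\ge1+\delta/2$, and so
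$$\phi(u^*,u_N)\ge\delta/2\ge c_2\,\rho^2N^{-\beta/2},\tag{3.6}$$
with $c_2=c_2(\theta)>0$. By (3.5), $\|u^*\|\le8/7$. Taking $\rho=1/4$ proves (a).

**Step 3: A single space.** Put $\rho_k=2^{-k-1}$ for $k\ge1$, and choose $N_1<N_2<\cdots$ with $\varepsilon_{N_k}\le c_24^{-k}\rho_k^2$. Let $E$ be the $\ell_2$-sum of the spaces $E_k=E_{N_k,\rho_k}$.

By (3.5), the $E_k$ embed in the uniformly convex space $\mathbb R\oplus_2(W,\|\cdot\|_1)$ with distortions tending to $1$. Each $E_k$ is itself uniformly convex, so they have a common positive modulus of convexity. The same argument applies to their duals. By Lemma 2.2, $E$ is uniformly convex and uniformly smooth.

Let $T$ act blockwise, let the $k$th block of $u^*$ be $(2^{-k},0)$, and put $Au=T(u-u^*)$. The same multiple of $A$ as before belongs to $\mathcal A(\theta,\kappa_1)$. The iteration acts blockwise, and $\phi$ is the sum of its nonnegative values on the blocks. By homogeneity and (3.6),
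$$\phi(u^*,u_{N_k})\ge c_24^{-k}\rho_k^2N_k^{-\beta/2}\ge\varepsilon_{N_k}N_k^{-\beta/2}.\qquad\square$$

Theorem 3.1(c) shows that averaging improves on the iterates themselves. We next determine how much any modification of this kind can achieve.

A *duality scheme* starts from the origins of $E$ and $E^*$. It produces new vectors by applying $J$, $J^{-1}$ or $A$ to vectors already produced, or by forming linear combinations of them. The coefficients may depend on the problem in any way, and only evaluations of $A$ are counted. This covers the inertial, extragradient, Halpern, averaged and restarted variants of (1.1) that are started and anchored at $0$.

**Theorem 3.3.** *For every $\kappa\ge32\sec^4\theta$ there are a uniformly convex and uniformly smooth space $E$ and a map $A\in\mathcal A(\theta,\kappa)$, with zero $u^*\neq0$, having the following property. For every $n$, each $u\in E$ produced by a duality scheme with $n$ evaluations of $A$ satisfies*
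$$\|u-u^*\|\ge\frac{\cos\theta}4\,\exp\big(-Cn\kappa^{-1/\beta}\big)\,\|u^*\| .$$

*Proof.* **Step 1: The norm.** Define $r\in[1/2,1)$ by $\kappa=16\sec^4\theta\,(1-r)^{-\beta}$. For $n\ge1$ and finitely supported $x$, put
$$z_n=\sum_{k\ge n}r^{k-n}e_k\in W,\qquad\ell_n(x)=\sum_{k\ge n}r^{k-n}x_k .$$
For $k\ge n$ we have $\langle Bz_n,e_k\rangle=(1-r)^{-\alpha}r^{k-n}$. Hence
$$|z_n|^2=\frac{(1-r)^{-\alpha}}{1-r^2},\qquad\ell_n(x)=(1-r)^\alpha\langle Bz_n,(I-Q_{n-1})x\rangle .$$
By Lemma 2.6, $\ell_n$ extends to $W$ with norm at most $\sec^2\theta\,(1-r)^{-\beta/2}=\sqrt\kappa/4$. The operators
$$P_nx=Q_{n-1}x+\ell_n(x)e_n$$
therefore have norm at most $\sqrt\kappa/2$.

We have $P_ne_j=e_j$ for $j\le n$, and $P_ne_j=r^{j-n}e_n$ for $j>n$. So the $P_n$ are the partial sum projections of the Schauder basis $e_1,\ e_2-re_1,\ e_3-re_2,\dots$, and $P_nW=X_n$. This basis is monotone for the norm $\|x\|_0=\sup_n|P_nx|$.

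Let $E$ be $W$ with the norm given by Lemma 2.3. Then
$$|x|\le\|x\|_0\le\|x\|\le2\|x\|_0\le\sqrt\kappa\,|x| .$$
Put $u^*=\sum_{j\ge1}r^je_j$ and $Au=B(u-u^*)$. Then $A\in\mathcal A(\theta,\kappa)$.

**Step 2: The vectors that can be produced.** Put $Z_0=\{0\}$ and, for $n\ge1$,
$$Z_n=P_n^*E^*=Y_{n-1}+\mathbb R\ell_n=Y_{n-1}+\mathbb R\ell_1 .$$
By Lemma 2.1, $JX_n=Z_n$. Since $Bu^*$ is a multiple of $\ell_1$ and $BX_n\subset Y_n$, we also have $AX_n\subset Z_{n+1}$. By induction, all vectors produced with $n$ evaluations of $A$ lie in $X_n$ or in $Z_n$.

**Step 3: The distance from $u^*$ to $X_n$.** For $u\in X_n$,
$$(I-Q_n)P_{n+1}(u^*-u)=\ell_{n+1}(u^*)\,e_{n+1}=\frac{r^{n+1}}{1-r^2}\,e_{n+1}.$$
By Lemma 2.6(ii), $\|u^*-u\|\ge\cos\theta\;r^{n+1}/(1-r^2)$. On the other hand, $\|e_j\|_0=1$ for all $j$, so $\|u^*\|\le2r/(1-r)$. Thus
$$\|u^*-u\|\ge\frac{\cos\theta}4\,r^n\|u^*\| .$$
Finally, $r^n\ge e^{-2n(1-r)}$ and $1-r=C\kappa^{-1/\beta}$. □

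**Corollary 3.4.** *Let $\kappa\ge32\sec^4\theta$ and $0<\varepsilon\le(\cos\theta/4)^2$. Consider the least number of evaluations with which a duality scheme can guarantee $\|u-u^*\|\le\varepsilon\|u^*\|$ for all $A\in\mathcal A(\theta,\kappa)$ on all uniformly convex and uniformly smooth spaces. Up to factors depending only on $\theta$, this number is*
$$\kappa^{\pi/(\pi-2\theta)}\log(1/\varepsilon).$$
*The same holds for the class of all smooth and strictly convex spaces.*

*Proof.* The lower bound follows from Theorem 3.3. For the upper bound, let $w$ be the current approximation, initially $0$. The map $x\mapsto A(w+x)$ belongs to $\mathcal A(\theta,\kappa)$ and has zero $u^*-w$. Applying Theorem 3.1(c) to it halves the error with at most $C\kappa^{1/\beta}$ evaluations. Repeat this $\lceil\log_2(1/\varepsilon)\rceil$ times. □

## 4. APPLICATION TO CONVEX MINIMIZATION

In [6, Section 4], (1.1) is applied with $A=\nabla f$ for a convex function $f$. By Theorem 3.1(a), a smooth and locally uniformly convex norm suffices when $f$ is a continuous, strongly convex quadratic. We show that this fails for a strongly convex function with Lipschitz gradient. Here $|\cdot|$ denotes the usual norm of $\mathbb R^2$ or $\ell_2$.

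**Theorem 4.1.** *For every $d>0$ there are a uniformly smooth and locally uniformly convex norm on $\ell_2$, with $|u|/(1+d)\le\|u\|\le|u|$, and a differentiable convex function $f$ with the following properties.*

*(a) $A=\nabla f$ is Lipschitz, $A0=0$, and $\langle Au-Av,u-v\rangle\ge\|u-v\|^2$. If $d\ge2$, then $A-I$ is $(16/d)$-Lipschitz for $|\cdot|$.*

*(b) For every positive sequence $(\lambda_n)$ with $\sum\lambda_n=\infty$, the sequence (1.1) is unbounded for all $u_1$ in a dense $G_\delta$ set.*

*Proof.* **Step 1: The space and the function.** On $\mathbb R^2$ put
$$p_k(a,s)=\sqrt{a^2+s^2}+d\sqrt{a^2/k^2+s^2},\qquad p_\infty(a,s)=\sqrt{a^2+s^2}+d|s| .$$
Let $E$ be the space whose dual is the $\ell_2$-sum of the planes $(\mathbb R^2,p_k)$, $k\in\mathbb N$. These planes are smooth and strictly convex, so $E$ is locally uniformly convex by Lemma 2.2.

The planes also have a common positive modulus of convexity. Indeed, if $p_k(\xi)=p_k(\eta)=1$, then $|\xi|+|\eta|-|\xi+\eta|\le2-p_k(\xi+\eta)$. When the right side is small, so is the angle between $\xi$ and $\eta$, and hence so is $\xi-\eta$, uniformly in $k$. By Lemma 2.2, $E$ is uniformly smooth. The map $J$ acts blockwise, is a homeomorphism on each block and preserves the norm of each block. It is therefore a homeomorphism.

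Put $t=\min\{1,d/2\}$ and $b=4/(td)$. Let $f$ be the sum over all blocks of
$$f_0(x,y)=\tfrac12(x^2+y^2)+\tfrac b2\big[(y-tx)_+^2+(-y-tx)_+^2\big].$$
The second summand is convex and has a $4b$-Lipschitz gradient. This proves (a).

**Step 2: Growth in the limiting plane.** For $\xi=(a,s)$ with $a>0$ and $s\ne0$, put
$$(x,y)=p_\infty(\xi)\nabla p_\infty(\xi)=p_\infty(\xi)\Big(\frac a{|\xi|},\ \frac s{|\xi|}+d\operatorname{sgn}s\Big),\qquad F_\lambda(\xi)=\xi-\lambda\nabla f_0(x,y).$$
Then $x\ge a$ and $|y|\ge dx$. Hence
$$\partial_xf_0(x,y)=x-bt(|y|-tx)\le-x\le-a .$$
So the first coordinate of $F_\lambda(\xi)$ is at least $(1+\lambda)a$.

We need an orbit that avoids the axis $s=0$. On each quadrant $\{a>0,\ \pm s>0\}$, the vector $\nabla f_0(x,y)$ is the image of $(x,y)$ under a fixed positive definite matrix. For $\xi=(\cos\psi,\sin\psi)$ in that quadrant,
$$(x,y)=(1\pm d\sin\psi)(\cos\psi,\ \sin\psi\pm d).$$
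The second harmonics of these two coordinates are $\pm\frac d2\sin2\psi$ and $\mp\frac d2\cos2\psi$, which are linearly independent. Thus, for $\lambda>0$, every nonzero linear functional of $F_\lambda(\xi)$ is a nonzero trigonometric polynomial in $\psi$. As $F_\lambda$ is positively homogeneous, the preimage of a ray consists of finitely many rays.

Hence only countably many initial rays ever reach $s=0$. There is therefore an orbit $\zeta_{n+1}=F_{\lambda_n}(\zeta_n)$ contained in $\{a>0,\ s\ne0\}$. Its first coordinates tend to infinity, because $\prod(1+\lambda_n)=\infty$.

**Step 3: Generic divergence.** For $R\in\mathbb N$, let $U_R\subset E^*$ be the set of initial values $Ju_1$ for which $\sup_n\|u_n\|>R$. This set is open.

To see that it is dense, fix $\xi\in E^*$ and $\varepsilon>0$, and choose $n$ with $\varepsilon|\zeta_n|>R$. Replace the $k$th block of $\xi$ by $\varepsilon\zeta_1$. For large $k$, this changes $\xi$ by at most $2(1+d)\varepsilon|\zeta_1|$. As $k\to\infty$, we have $p_k\nabla p_k\to p_\infty\nabla p_\infty$ locally uniformly on $\{s\ne0\}$. So the $k$th block of the resulting $Ju_n$ tends to $\varepsilon\zeta_n$, and the modified vector lies in $U_R$ for large $k$.

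By Baire's theorem, $J^{-1}\big(\bigcap_RU_R\big)$ is a dense $G_\delta$ set. □

**Remark 1.** For small $d$, the norm in Theorem 4.1 is arbitrarily close to a Hilbert norm. For large $d$, the map is arbitrarily close to the identity in the Lipschitz norm of $\ell_2$. A single starting point serves for any countable family of step sequences with infinite sum, for example $\lambda_n=1/(mn)$ with $m\in\mathbb N$. Thus uniform convexity cannot be weakened to local uniform convexity in Theorem 1.1, even if the steps $1/n$ proposed in [6] are divided by an arbitrarily large integer.

**Remark 2.** For $A\in\mathcal A(\theta,\kappa)$, the ratio of the Lipschitz constant to the constant of strong monotonicity is at most $\kappa\sec\theta$. Since $\pi/(\pi-2\theta)$ is unbounded, Theorem 3.3 shows that no duality scheme has cost bounded by a polynomial in this ratio and $\log(1/\varepsilon)$, uniformly over the spaces of Theorem 1.1.

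**Remark 3.** The exponents obtained here are worst-case exponents over all admissible norms. A particular space with a good modulus $\omega$ may allow faster convergence, as Hilbert space does. Theorem 3.3 does not cover methods that use the transpose of $T$ or the duality map of another norm.

## REFERENCES

[1] Ya. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, 1996, 15–50.

[2] H. Amann, *Ein Existenz- und Eindeutigkeitssatz für die Hammersteinsche Gleichung in Banachräumen*, Math. Z. 111 (1969), 175–190.

[3] K. I. Babenko, *On conjugate functions*, Dokl. Akad. Nauk SSSR 62 (1948), 157–160.

[4] F. Bach, *Duality between subgradient and conditional gradient methods*, SIAM J. Optim. 25 (2015), 115–129.

[5] B. Beckermann, S. A. Goreinov and E. E. Tyrtyshnikov, *Some remarks on the Elman estimate for GMRES*, SIAM J. Matrix Anal. Appl. 27 (2005), 772–778.

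[6] C. E. Chidume, O. M. Romanus and U. V. Nnyaba, *A new iterative algorithm for zeros of generalized Phi-strongly monotone and bounded maps with application*.

[7] M. M. Day, *Some more uniformly convex spaces*, Bull. Amer. Math. Soc. 47 (1941), 504–507.

[8] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of Ax = b*, Proc. 39th Conference on Learning Theory, PMLR 336 (2026), 1737–1770.

[9] M. Fabian, L. Zajíček and V. Zizler, *On residuality of the set of rotund norms on a Banach space*, Math. Ann. 258 (1982), 349–351.

[10] A. J. Guirao and P. Hájek, *Schauder bases under uniform renormings*, Positivity 11 (2007), 627–638.

[11] A. R. Lovaglia, *Locally uniformly convex Banach spaces*, Trans. Amer. Math. Soc. 78 (1955), 225–238.

[12] C. J. Maddison, D. Paulin, Y. W. Teh and A. Doucet, *Dual space preconditioning for gradient descent*, arXiv:1902.02257.

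[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, Proc. 30th International Conference on Machine Learning (2013), 71–79.

[15] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control 6 (1968), 89–108.
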